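# An Elementary Proof of Gradient Explosion under Batch Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Yang, Pennington, Rao, Sohl-Dickstein and Schoenholz (2019). In the mean field theory of a batch-normalized network near its symmetric fixed point, gradients grow exponentially in depth for every nonconstant activation. The rate is an explicit function of the activation's Gegenbauer coefficients and is smallest for linear activations. Our proof reduces the gradient dynamics to a scalar recursion by taking a trace, and then evaluates the rate with one application of the chain rule and one integration by parts in a single variable. It recovers the exact formula under the original hypotheses and uses only the orthogonality and normalization of the Gegenbauer polynomials.

## 1 Introduction

Whether a deep network can be trained depends in part on how its gradients scale with depth at initialization. For wide networks, mean field theory turns this into a question about recursions on covariance matrices (Poole et al., 2016; Schoenholz et al., 2017). In a plain fully-connected network, the weight variance can be tuned so that gradients neither grow nor decay exponentially.

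Yang et al. (2019) discovered that batch normalization (Ioffe & Szegedy, 2015) removes this freedom. With batch size $B$, their Thm 3.9 shows that the squared gradient norm grows by a factor of at least $\frac{B-2}{B-3}$ per layer, whatever the activation, and gives the factor exactly. Their argument first decomposes the space of matrices into eigenspaces of the backward operator (their Thm E.62). It then expands $\phi'$ and $x\phi'$ using Gegenbauer recurrences and checks that all cross terms in the resulting multiple sums cancel (their Thm E.47).

**Our Contributions.** We prove the same theorem with neither step. Two observations replace them.

First, the squared gradient norm is the *trace* of the gradient covariance, and this trace obeys a scalar recursion of its own. No eigendecomposition is needed.

Second, the multiplier in that recursion involves only two normalized samples $x$ and $y$, with correlation $t$. The troublesome term carries the weight $t-xy$, and in suitable coordinates this weight equals $(1-x^2)\,\partial y/\partial x$. The chain rule therefore absorbs it. What remains involves two symmetric operators that do not raise the degree of a polynomial, and such operators are automatically diagonal in the orthogonal polynomials.

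The proof consists of Lemmas 3.2 and 3.3, proved in Appendices A and B. It assumes no result of Yang et al. It also shows that their eigenvalue governs the growth of the gradient norm, with no need to compare it to the other eigenvalues. As a supplement, Thm 3.4 shows that the rate is unchanged when the forward covariance only converges to its fixed point.

## 2 Related Work

The closest work is Yang et al. (2019), to whom the model, the theorem and the choice of the Gegenbauer basis are due. The spherical integrals in Eq. (5) below also appear in their Appendices F and G. Our Lemma 3.3 reproves the consequences of their Thms E.47 and F.13 that the theorem needs. We know of no other proof that covers finite batch size and general activations.

Philipp et al. (2017) observed gradient explosion in batch-normalized networks. Luther & Seung (2019) explained the ReLU rate informally for large batches. Paik & Choi (2023) analyzed ReLU networks while neglecting the sampling error of the batch statistics. Meterez et al. (2024) showed that orthogonal weights avoid explosion in linear networks whose width equals the batch size. Soleymani et al. (2026) proved exponential lower bounds on worst-case Lipschitz constants for specially chosen weights.

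Our tools are classical. Diagonalizing a conditional expectation by noting that it preserves polynomial degree is a device used by Carlen et al. (2003) for coordinates on a sphere and by Diaconis et al. (2008) for Gibbs samplers. The two eigenvalue equations in Eq. (9) are Gegenbauer's product formula and differential equation, which we rederive. Eq. (10) is a one-variable form of Green's identity on the sphere. What we add is the short route from these tools to the theorem.

## 3 Theory

We first recall the model of Yang et al. (2019). Fix a batch size $B\ge4$ and let $G=I-\frac1B\mathbf 1\mathbf 1^T$. Batchnorm followed by a coordinatewise activation $\phi$ sends the pre-activations $h\in\mathbb R^B$ of one neuron to
$$\mathcal B_\phi(h)=\phi\big(\sqrt B\,Gh/\|Gh\|\big).$$
Let $J$ be the Jacobian of this map, $J_{ij}=\partial\mathcal B_\phi(h)_i/\partial h_j$. The covariances $\Sigma^l$ of the pre-activations and $\Pi^l$ of the gradients at layer $l$ obey
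$$\Sigma^{l+1}=\mathbb E\big[\mathcal B_\phi(h)\mathcal B_\phi(h)^T\big],\qquad \Pi^l=\mathbb E\big[J^T\,\Pi^{l+1}J\big],\qquad h\sim\mathcal N(0,\Sigma^l).\tag{1}$$
These recursions describe infinite width under gradient independence, and we take them as given, as the original theorem does. The mean squared gradient norm per neuron is $\operatorname{tr}\Pi^l$. The *rate of gradient explosion* is the number $\lambda$ for which this grows like $\lambda^{L+o(L)}$ with the depth $L$.

**Assumption 1** (as in Yang et al.). $\Sigma^l$ converges to a BSB1 fixed point $\Sigma^*$, that is, one with constant diagonal and constant off-diagonal entries.

Then $G\Sigma^*G=\mu G$ with $\mu=\Sigma^*_{11}-\Sigma^*_{12}$, and $\mu>0$ since otherwise batchnorm is undefined at $\Sigma^*$. Yang et al. compute the rate from the backward recursion at the fixed point,
$$\Pi^l=\mathbb E\big[J^T\,\Pi^{l+1}J\big],\qquad h\sim\mathcal N(0,\Sigma^*).\tag{2}$$

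**Notation.** Put $f(s)=\phi(\sqrt{B-1}\,s)$ and $t=-\frac1{B-1}$. Derivatives are weak derivatives, so $f$ is locally absolutely continuous on $(-1,1)$. Let $\langle p,q\rangle$ be the integral of $pq$ against the probability density proportional to $(1-s^2)^{(B-4)/2}$ on $[-1,1]$. Let
$$Z_n=\tfrac{B-3+2n}{B-3}\,C_n^{(\frac{B-3}2)}$$
be the rescaled Gegenbauer polynomials. We use only that
$$\deg Z_n=n,\qquad \langle Z_n,Z_m\rangle=\delta_{nm}Z_n(1).\tag{3}$$
This restates the standard orthogonality and normalization (Szegő, 1975, §4.7): with $\alpha=\frac{B-3}2$, one has $\langle C_n^{(\alpha)},C_n^{(\alpha)}\rangle=\frac{\alpha}{n+\alpha}C_n^{(\alpha)}(1)$. The Gegenbauer coefficients of $f$ are $a_n=\langle f,Z_n\rangle/Z_n(1)$.

### 3.1 Batch Normalization

Write $Gh=Rv$ with $R=\|Gh\|$, and let $u_i=\sqrt{B/(B-1)}\,Ge_i$. The $u_i$ are unit vectors with $u_i\cdot u_j=t$ for $i\ne j$, and
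$$\mathcal B_\phi(h)_i=f(u_i\cdot v).\tag{4}$$
At the fixed point, $Gh$ is an isotropic Gaussian in the $(B-1)$-dimensional space $\operatorname{im}G$. Hence $v$ is uniform on the unit sphere of that space and is independent of $R$, and $R^2/\mu\sim\chi^2_{B-1}$.

Everything will be expressed through the exchangeable pair $x=u_1\cdot v$, $y=u_2\cdot v$ and the two quadratic forms
$$\begin{aligned}\mathcal V(f)&=\mathbb E\big[f(x)^2-f(x)f(y)\big],\\ \mathcal E(f)&=\mathbb E\big[(1-x^2)f'(x)^2-(t-xy)f'(x)f'(y)\big].\end{aligned}\tag{5}$$

### 3.2 Gradient Backpropagation

We can now state the theorem.

**Theorem 3.1** (Yang et al., 2019, Thm 3.9). *Suppose $f$ is nonconstant on $(-1,1)$ and $f,f'\in L^2\big((1-s^2)^{(B-3)/2}\big)$. Let $\sum_n a_nZ_n$ be its Gegenbauer expansion and let $r_n=Z_n(1)-Z_n(t)$. Then $r_0=0$, $r_n>0$ for $n\ge1$, and gradients explode under Eq. (2) at the rate*
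$$\lambda=\frac{\sum_{n}\frac{n(n+B-3)}{B-3}\,a_n^2r_n}{\sum_{n}a_n^2r_n}.$$
*Precisely, for every positive semidefinite $\Pi^L$ and every $l<L$,*
$$\operatorname{tr}\Pi^l=\lambda^{L-1-l}\operatorname{tr}\Pi^{L-1},\qquad \operatorname{tr}\Pi^{L-1}\ge\lambda\operatorname{tr}(G\Pi^LG).\tag{6}$$
*Moreover $\lambda\ge\frac{B-2}{B-3}>1$, with equality iff $\phi$ is linear, meaning that $a_n=0$ for all $n\ge2$.*

The proof has two parts. The first identifies the rate (Appendix A).

**Lemma 3.2** (The trace evolves by itself). *Under the hypotheses of Thm 3.1, Eq. (6) holds with*
$$\lambda=\frac{\mathcal E(f)}{(B-3)\,\mathcal V(f)}.$$
*This number is also the eigenvalue of Eq. (2) on the matrix $G$, which Yang et al. denote $\lambda_G^\downarrow$.*

The second evaluates it (Appendix B).

**Lemma 3.3** (Both forms are diagonal). *Under the same hypotheses,*
$$\mathcal V(f)=\sum_n a_n^2r_n,\qquad \mathcal E(f)=\sum_n n(n+B-3)\,a_n^2r_n .$$
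*Both sums are finite, $r_0=0$, and $r_n>0$ for $n\geq1$.*

*Proof of Thm 3.1.* The two lemmas give Eq. (6) and the formula for $\lambda$. The formula is an average of the numbers $\frac{n(n+B-3)}{B-3}$, $n\ge1$, with nonnegative weights $a_n^2r_n$. The weights are not all zero, because $f$ is nonconstant. The numbers being averaged increase strictly with $n$ and begin at $\frac{B-2}{B-3}$. This gives the bound and its equality case. ∎

The bound has a geometric reading, which the proof does not use. The ratio $\mathcal E(f)/\mathcal V(f)$ is the Rayleigh quotient of the mean-zero function $f(x)-f(y)$ on the sphere $S^{B-2}$, whose spectral gap is $B-2$.

Passing from Eq. (1) to Eq. (2) is treated as an approximation by Yang et al. The trace argument shows that it does not affect the rate (Appendix C).

**Theorem 3.4** (The rate along the forward trajectory). *Let $f$ be as in Thm 3.1, and let $\Sigma^l,\Pi^l$ obey Eq. (1) and Assumption 1. Fix $l$ such that $G\Sigma^kG$ has rank $B-1$ for all $k\ge l$, as holds for every large $l$. Fix a positive semidefinite $\Pi$ with $G\Pi G\neq0$ and set $\Pi^L=\Pi$. Then $\operatorname{tr}\Pi^l=\lambda^{L+o(L)}$ as $L\to\infty$.*

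## 4 Conclusion

We have obtained the exact rate of gradient explosion under batch normalization from a trace identity and one-variable calculus. The cancellation at the heart of the original proof is an instance of the chain rule. Like the original theorem, our results concern the mean field recursions and are conditional on Assumption 1.

## References

E. A. Carlen, M. C. Carvalho and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Mathematica* 191, 2003. arXiv:math-ph/0109003.

P. Diaconis, K. Khare and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science* 23:151–178, 2008.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. arXiv:1502.03167, 2015.

K. Luther and H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.

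A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. Rätsch and H. Daneshmand. Towards training without depth limits: Batch normalization without gradient explosion. *ICLR*, 2024. arXiv:2310.02012.

I. Paik and J. Choi. The disharmony between BN and ReLU causes gradient explosion, but is offset by the correlation between activations. arXiv:2304.11692, 2023.

G. Philipp, D. Song and J. G. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577, 2017.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. arXiv:1606.05340, 2016.

S. S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017. arXiv:1611.01232.

A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand and P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: Consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.

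G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein and S. S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019. arXiv:1902.08129.

## A Backward Dynamics

*Proof of Lemma 3.2.* By Eq. (4), the fixed point equation gives $\mu=\Sigma^*_{11}-\Sigma^*_{12}=\mathcal V(f)$. Differentiating Eq. (4) shows that, almost surely, row $i$ of $J$ is
$$R^{-1}f'(u_i\cdot v)\,\big(u_i-(u_i\cdot v)v\big)^T .$$
In particular $J\mathbf 1=0$.

Let $M=\mathbb E[JJ^T]$. We have
$$\|u_1-xv\|^2=1-x^2,\qquad (u_1-xv)\cdot(u_2-yv)=t-xy,\qquad \mathbb E R^{-2}=\frac1{(B-3)\mu}.$$
The hypothesis on $f'$ makes $M$ finite, and independence of $R$ and $v$ gives
$$M_{11}-M_{12}=\frac{\mathcal E(f)}{(B-3)\mu}=\lambda .$$
By permutation symmetry, $M$ has constant diagonal and constant off-diagonal entries. Thus $M=\lambda G+\kappa(I-G)$ for some $\kappa$, and $\kappa\ge0$ because $M$ is positive semidefinite. Taking the trace of Eq. (2),
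$$\operatorname{tr}\Pi^l=\operatorname{tr}(M\Pi^{l+1})=\lambda\operatorname{tr}(G\Pi^{l+1})+\kappa\operatorname{tr}\big((I-G)\Pi^{l+1}\big).$$
The last term is always nonnegative. It vanishes when $l+1<L$, since $J\mathbf 1=0$ then forces $\Pi^{l+1}\mathbf 1=0$. This proves Eq. (6).

Finally, $\mathbb E[J^TGJ]$ is permutation invariant and annihilates $\mathbf 1$, so it is a multiple of $G$. Its trace is $\lambda\operatorname{tr}G$, so it equals $\lambda G$. ∎

## B Gegenbauer Expansion

*Proof of Lemma 3.3.* Write $v=xu_1+\sqrt{1-x^2}\,\omega$. Then $x$ has density proportional to $(1-s^2)^{(B-4)/2}$, so that $\langle p,q\rangle=\mathbb E[p(x)q(x)]$. The vector $\omega$ is independent of $x$ and uniform on the unit sphere of $\operatorname{im}G\cap u_1^\perp$. With $\xi=u_2\cdot\omega$,
$$y=tx+\sqrt{1-x^2}\,\xi,\qquad\text{and hence}\qquad (1-x^2)\frac{\partial y}{\partial x}=t-xy,\tag{7}$$
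where the derivative is taken at fixed $\xi$. The variable $\xi$ is bounded and symmetric. It has no atoms, because $B\ge4$ and $|t|<1$.

**Two operators.** For a polynomial $p$, define
$$(Ap)(s)=\mathbb E\,p\big(ts+\sqrt{1-s^2}\,\xi\big),\qquad (Dp)(s)=-(1-s^2)p''(s)+(B-2)s\,p'(s).$$
Thus $(Ap)(x)=\mathbb E[p(y)\mid x]$. Both $Ap$ and $Dp$ are polynomials of degree at most $\deg p$; for $A$ this holds because the odd moments of $\xi$ vanish. Both operators are symmetric, since
$$\langle Ap,q\rangle=\mathbb E[p(y)q(x)],\qquad \langle Dp,q\rangle=\mathbb E\big[(1-x^2)p'(x)q'(x)\big].\tag{8}$$
The second identity is integration by parts, using $(1-s^2)^{(B-4)/2}Dp=-\big((1-s^2)^{(B-2)/2}p'\big)'$.

For $T\in\{A,D\}$ and $m<n$ we get $\langle TZ_n,Z_m\rangle=\langle Z_n,TZ_m\rangle=0$, so $TZ_n$ is a multiple of $Z_n$. We read off the multiple at $s=1$ for $A$, and from the leading coefficient for $D$:
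$$AZ_n=\frac{Z_n(t)}{Z_n(1)}\,Z_n,\qquad DZ_n=n(n+B-3)\,Z_n.\tag{9}$$
By Eq. (3), it follows that $\langle Z_m,(I-A)Z_n\rangle=\delta_{mn}r_n$.

**Polynomial activations.** Let $f$ be a polynomial. Eq. (7) and the chain rule give
$$\mathbb E\big[(t-xy)f'(y)\mid x\big]=(1-x^2)(Af)'(x).$$
Therefore, by Eq. (8),
$$\mathcal E(f)=\mathbb E\big[(1-x^2)f'(x)\,(f-Af)'(x)\big]=\langle Df,(I-A)f\rangle .\tag{10}$$
Also $\mathcal V(f)=\langle f,(I-A)f\rangle$. Substituting $f=\sum a_nZ_n$ gives both formulas of the lemma.

Clearly $r_0=0$. For $n\geq1$, exchangeability gives $r_n=\mathcal V(Z_n)=\frac12\mathbb E\big(Z_n(x)-Z_n(y)\big)^2$. This is positive, because $y$ has no atoms given $x$, while $Z_n$ takes each value only finitely often.

**General activations.** It remains to pass to the limit. We have $1-s^2\le1-z^2$ for $z$ between $0$ and $s$. With Cauchy–Schwarz, this gives
$$(1-s^2)^{\frac{B-4}4}|f(s)-f(0)|\le\int_{-1}^1(1-z^2)^{\frac{B-4}4}|f'(z)|\,dz\le\Big(\pi\int_{-1}^1(1-z^2)^{\frac{B-3}2}f'(z)^2\,dz\Big)^{1/2}.$$
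So $(1-s^2)^{(B-4)/4}f(s)$ is bounded. Hence $\mathbb E f(x)^2<\infty$, and the integration by parts in Eq. (8) remains valid for $q=f$, since its boundary terms still vanish.

Let $f_m=\sum_{n\le m}a_nZ_n$. For every polynomial $p$ of degree at most $m$,
$$\mathbb E\big[(1-x^2)\,p'(x)\,(f-f_m)'(x)\big]=\langle Dp,f-f_m\rangle=0 .$$
Thus $f_m'$ is the orthogonal projection of $f'$ onto polynomials of degree less than $m$ in $L^2\big((1-s^2)^{(B-2)/2}\big)$. Polynomials are dense in $L^2$ of any finite measure on $[-1,1]$, so
$$\mathbb E\,(f-f_m)(x)^2\to0,\qquad \mathbb E\big[(1-x^2)(f-f_m)'(x)^2\big]\to0 .$$
Since $|t-xy|=|(u_1-xv)\cdot(u_2-yv)|\le\sqrt{(1-x^2)(1-y^2)}$, Cauchy–Schwarz yields $\mathcal V(f_m)\to\mathcal V(f)$ and $\mathcal E(f_m)\to\mathcal E(f)$, with finite limits. By the polynomial case, $\mathcal V(f_m)$ and $\mathcal E(f_m)$ are the partial sums of the two series. ∎

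## C Backward Dynamics Away from the Fixed Point

This appendix is not needed for Thm 3.1.

*Proof of Thm 3.4.* For $k\ge l$ choose $\theta_k\ge1$, with $\theta_k\to1$, such that
$$\theta_k^{-1}\mu G\preceq G\Sigma^kG\preceq\theta_k\mu G .$$
Let $p_c$ be the density of $\mathcal N(0,c\mu G)$ on $\operatorname{im}G$. Comparing determinants and exponents, the density of $Gh$ for $h\sim\mathcal N(0,\Sigma^k)$ lies between $\theta_k^{-(B-1)}p_{1/\theta_k}$ and $\theta_k^{B-1}p_{\theta_k}$.

The positive semidefinite matrix $JJ^T$ is a function of $Gh$ that is homogeneous of degree $-2$. Its mean under $p_c$ is therefore $M/c$, with $M$ as in Appendix A. Its mean $M_k$ at layer $k$ then satisfies
$$\theta_k^{-(B-2)}M\preceq M_k\preceq\theta_k^{B-2}M .$$
Now $\operatorname{tr}\Pi^k=\operatorname{tr}(M_k\Pi^{k+1})$. As in Appendix A, $\operatorname{tr}(M\Pi^{k+1})=\lambda\operatorname{tr}\Pi^{k+1}$ for $k+1<L$, and $\operatorname{tr}(M\Pi)>0$. Multiplying over the layers,
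$$\Big|\log\operatorname{tr}\Pi^l-(L-1-l)\log\lambda-\log\operatorname{tr}(M\Pi)\Big|\le(B-2)\sum_{k=l}^{L-1}\log\theta_k=o(L).\qquad∎$$
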